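\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact asymptotics of the minimax Wasserstein risk\\ in two models around the Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthet and Fort proved that the mean square $W_2$ distance between a real standard Gaussian sample and its law is equivalent to $\log\log n/n$. We determine how much an arbitrary estimator can improve on this in two models. Over the laws on $\R$ that are log-concave relative to the standard Gaussian, the empirical measure is minimax up to $o(1/n)$. Over mixtures of at most $m_n\to\infty$ unit variance normal laws with means in a fixed bounded interval, $n$ times the minimax risk is $\log\min(2m_n,\log n/\log\log n)$ plus a constant that we identify, up to $o(1)$. When the number of components is unrestricted, the best possible gain over the empirical measure is therefore $(\log(2\log\log n)+o(1))/n$. For mixtures with means in a fixed ball of $\R^d$, $d\ge2$, we obtain the exact first order term.
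\end{abstract}

\noindent{\bf AMS} Subject Classification: 62C20 ; 62G20 ; 62G30 ; 60B10

\section{Introduction}

Let $X_1,\dots,X_n$ be independent with law $\mu$ and let $\mu_n$ be their empirical measure. We ask how well $\mu$ can be estimated in the quadratic Wasserstein distance $W_2$ when it is known to resemble the standard Gaussian law $\gamma$. On the real line, Bobkov and Ledoux \cite[Corollary 6.14]{BL} showed that $\E W_2^2(\mu_n,\gamma)$ has order $\log\log n/n$ when $\mu=\gamma$. Berthet and Fort \cite[Theorem 1]{BF} found the constant:
\begin{equation}\label{BF}
\lim_{n\to\infty}\frac{n}{\log\log n}\,\E W_2^2(\mu_n,\gamma)=1 .
\end{equation}
The factor $\log\log n$ comes from the tails. Indeed, if $\Phi$ and $\varphi$ are the standard normal $c.d.f.$ and density and $\gamma_0$ is Euler's constant, a formula of Bickel and van Zwet \cite{BvZ}, recalled in \cite{BF}, can be written
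\begin{equation}\label{BvZ}
\int_{-\rho}^{\rho}\frac{\Phi(1-\Phi)}{\varphi}\,dx=2\log\rho+\gamma_0+o(1),\qquad\rho\to\infty,
\end{equation}
and the sample reaches $\rho\sim\sqrt{2\log n}$. One may hope to remove this factor, or to lower the constant in \eqref{BF}, by smoothing $\mu_n$ or by modelling the tails. The quantity that decides the matter is the minimax risk over a set $\mathcal P$ of laws containing $\gamma$,
\[
\cR_n(\mathcal P)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal P}\ \E W_2^2(\hat\mu,\mu),
\]
where $\hat\mu$ ranges over all probability measures depending measurably on the sample.

For smooth densities bounded below on a compact interval this risk has order $1/n$, see \cite{NWB}. For Gaussian location mixtures, the minimax results we know concern other losses. Wu and Yang \cite{WY} study the Wasserstein distance between mixing measures. Polyanskiy and Wu \cite{PW} and Chen and Wu \cite{CW} show that, on the line and with bounded means, the squared Hellinger risk has order $K_n/n$, where
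\[
K_n=\frac{\log n}{\log\log n}.
\]
In the one-dimensional models below we know of no earlier bounds on $\cR_n$ better than the parametric lower bound of order $1/n$ and the upper bound provided by $\mu_n$.

We close this gap up to $o(1/n)$. Under strong log-concavity nothing can be gained over $\mu_n$ at this precision. For Gaussian mixtures with means in $[-R,R]$ the constant $1$ in \eqref{BF} still cannot be lowered, however small the fixed $R>0$ is, but a second order term $\log\log\log n$ can be gained. Within this model the constant drops to $c\in(0,1)$ exactly when the number of components is limited to $(\log n)^{c+o(1)}$.

\section{The results}

Let $\cS$ be the set of laws on $\R$ with a density $e^{-V}$ such that $V(x)-x^2/2$ is convex.

\begin{theorem}\label{T1}
As $n\to\infty$,
\[
n\,\cR_n(\cS)=\log\log n+\log2+\gamma_0+o(1),
\]
and $\sup_{\mu\in\cS}n\,\E W_2^2(\mu_n,\mu)$ has the same expansion.
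\end{theorem}

\begin{remark}
The lower bound is local. Up to a change of scale tending to the identity, it only uses laws $(1+u)\gamma$ for which $u$, $u'$ and $u''$ tend to $0$ uniformly.
\end{remark}

We turn to a model made of analytic densities. Fix $R>0$ and $d\ge1$, and let $\gamma$ be the standard Gaussian law on $\R^d$. Let $\cQ_\infty$ be the set of probability measures on the ball $\{|\theta|\le R\}$, and $\cQ_m$ the subset of those supported by at most $m$ points. Put
\[
\mu_Q=Q*\gamma,\qquad \cM_m=\{\mu_Q:Q\in\cQ_m\},\qquad 1\le m\le\infty .
\]
When $d=1$, let $F_Q$ and $f_Q$ be the $c.d.f.$ and density of $\mu_Q$, and set
\[
\kappa(Q)=\int_\R\left(\frac{F_Q(1-F_Q)}{f_Q}-\frac{\Phi(1-\Phi)}{\varphi}\right)dx,\qquad
\kappa_R=\max_{Q\in\cQ_\infty}\kappa(Q).
\]
We check in Section \ref{prelim} that the integral converges absolutely and that the maximum exists.

\begin{theorem}\label{T2}
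Let $d=1$, let $R>0$ be fixed, and let $m_n\in\{1,2,\dots,\infty\}$ tend to infinity. Then
\[
n\,\cR_n(\cM_{m_n})=\log\min(2m_n,K_n)+\gamma_0+\kappa_R+o(1).
\]
\end{theorem}

\begin{remark}
Taking $m_n=\infty$, and using Lemma \ref{emp} below for the second line, we get
\begin{align*}
n\,\cR_n(\cM_\infty)&=\log\log n-\log\log\log n+\gamma_0+\kappa_R+o(1),\\
\sup_{\mu\in\cM_\infty}n\,\E W_2^2(\mu_n,\mu)&=\log\log n+\log2+\gamma_0+\kappa_R+o(1).
\end{align*}
The difference is $\log(2\log\log n)+o(1)$ for every fixed $R$.
\end{remark}

\begin{remark}
The rate $1/n$ is lost as soon as $m_n\to\infty$, however slowly. If $m_n=(\log n)^{c+o(1)}$ with $c>0$, the constant $1$ of \eqref{BF} is replaced by $\min(c,1)$. The estimator we construct uses the knowledge of $R$ and $m_n$, and takes its values in $\cM_\infty$.
\end{remark}

The same proof gives the exact first order term in higher dimension.

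\begin{theorem}\label{T3}
For fixed $d\ge2$ and $R>0$,
\[
\lim_{n\to\infty}\ n\left(\frac{\log\log n}{\log n}\right)^{d-1}\cR_n(\cM_\infty)=\frac1{(d-1)\,(d-1)!}.
\]
\end{theorem}

\begin{remark}
For $d=2$ and $\mu=\gamma$, results of Ledoux and Talagrand show that $\E W_2^2(\mu_n,\gamma)$ has order $(\log n)^2/n$, see \cite{LZ}. So the first order optimality of $\mu_n$ already fails in the plane.
\end{remark}

\section{Proofs}

Both bounds reduce the risk to a sum of inverse eigenvalues. For $\gamma$ on the line these are the weights $1/j$ of de Wet and Venter \cite{dWV}, and the task is to count how many of them the model leaves free.

Several tools are borrowed. The comparison of $W_2$ with a dual Sobolev norm is as in \cite{Pey,LZ}. Hermite moments, interpolation and Gauss quadrature are used for mixtures in \cite{WY}. Perturbing the mixing measure to get lower bounds is as in \cite{PW}. Polynomial approximation with the weight $\varphi^2/f_Q$, and an integration by parts on orthonormal polynomials close to \eqref{markov}, appear in \cite{CW}. Our estimator is a one-step estimator in the sense of Le Cam.

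\subsection{Preliminaries}\label{prelim}

The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $R$ and quantities declared fixed. Let $\|\cdot\|_r$ be the norm of $L^r(\gamma)$; the exponent $r<\infty$ is always fixed. Let $P_k$ be the space of polynomials of degree at most $k$, let $D_k=\dim P_k-1$, and let $\Pi_k$ be the orthogonal projection of $L^2(\gamma)$ on $P_k$. In terms of the Hermite polynomials $H_\alpha$, with $\|H_\alpha\|_2^2=\alpha!$, the density of $\mu_Q$ with respect to $\gamma$ is
\[
\ell_Q(x)=\int e^{\theta\cdot x-|\theta|^2/2}dQ(\theta)=\sum_\alpha M_\alpha(Q)\frac{H_\alpha(x)}{\alpha!},\qquad
M_\alpha(Q)=\int\theta^\alpha dQ=\int H_\alpha\,d\mu_Q .
\]
The field $b_Q=\nabla\log\ell_Q$ satisfies $|b_Q|\le R$. Also $|\log\ell_Q(x)|\le R|x|+R^2/2$, so that $\|\ell_Q^{\pm1}\|_r\le C$.

Gaussian hypercontractivity states that $\|p\|_r\le(r-1)^{k/2}\|p\|_2$ for $p\in P_k$ and $r\ge2$. By H\"older's inequality it implies $\|p\|_2\le3^k\|p\|_1$, and then
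\begin{equation}\label{norms}
C^{-k}\|p\|_2\le\|p\,\ell_Q^{\,a}\|_r\le C^k\|p\|_2,\qquad p\in P_k,\quad k\ge1,\quad|a|\le1,\quad r\ge2 .
\end{equation}
Since $\alpha!\ge d^{-|\alpha|}|\alpha|!$, it also implies that, for $s\ge1$,
\begin{equation}\label{tail}
|c_\alpha|\le AC^{|\alpha|}\ \text{ for all }|\alpha|>s\quad\Longrightarrow\quad
\Big\|\sum_{|\alpha|>s}c_\alpha\frac{H_\alpha}{\alpha!}\Big\|_r\le\frac{AC^s}{\sqrt{s!}} .
\end{equation}
We often use that $C^{K_n}=n^{o(1)}$, and that $k!=n^{a+o(1)}$ when $k\sim aK_n$. The next lemma is a moment comparison of the kind found in \cite{WY}.

\begin{lemma}\label{atoms}
If $d=1$, $m<\infty$, $Q,Q'\in\cQ_m$ and $j\ge2m$, then
\[
|M_j(Q)-M_j(Q')|\le(1+2R)^j\max_{i<2m}|M_i(Q)-M_i(Q')| .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{atoms}.}
Choose distinct points $z_1,\dots,z_{2m}$ of $[-R,R]$ covering both supports. At these points $\theta^j$ agrees with its Newton interpolation polynomial $\sum_{i<2m}c_i\prod_{l\le i}(\theta-z_l)$, whose divided differences satisfy $|c_i|\le\binom jiR^{j-i}$. The absolute values of the coefficients of this polynomial add up to at most $\sum_i\binom jiR^{j-i}(1+R)^i\le(1+2R)^j$. Integrate it against $Q-Q'$. $\square$

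\medskip
Let $d=1$ and $\psi=(1-\Phi)/\varphi$. The ratio $(1-F_Q(x))/f_Q(x)$ is an average of the values $\psi(x-\theta)$, $|\theta|\le R$. Moreover $\psi(x)\sim1/x$ and $\psi'(x)=O(x^{-2})$ as $x\to+\infty$. The left tail is symmetric, hence
\begin{equation}\label{dom}
\left|\frac{F_Q(1-F_Q)}{f_Q}-\frac{\Phi(1-\Phi)}{\varphi}\right|(x)\le\frac C{1+x^2},\qquad Q\in\cQ_\infty .
\end{equation}
So $\kappa$ is well defined, and is continuous on the weakly compact set $\cQ_\infty$. The following refinement of \eqref{BF} is a standard computation on order statistics.

\begin{lemma}\label{emp}
If $d=1$ then, uniformly in $Q\in\cQ_\infty$,
\[
n\,\E W_2^2(\mu_n,\mu_Q)=\log\log n+\log2+\gamma_0+\kappa(Q)+o(1).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{emp}.}
Let $q=F_Q^{-1}$ and $\bar u=\min(u,1-u)$. We have $|q-\Phi^{-1}|\le R$ and $q''=(q-b_Q\circ q)(q')^2$. The above remark on $\psi$ thus gives
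\[
q'(u)\le\frac C{\bar u\sqrt{\log(1/\bar u)}},\qquad|q''(u)|\le C\omega(u),\qquad\omega(u)=\frac1{\bar u^2\sqrt{\log(1/\bar u)}} .
\]
The empirical quantile at $u$ is $q(\xi)$, where $\xi$ has the beta law with parameters $j=\lceil nu\rceil$ and $n+1-j$. By reflection we only consider $u\le1/2$.

If $u\ge10/n$, the moments of the beta law give
\[
\E(\xi-u)^2=\frac{u(1-u)}n+O(n^{-2}),\qquad\E(\xi-u)^8\le C(u/n)^4,\qquad\E\,\bar\xi^{-8}\le Cu^{-8}.
\]
Between $u$ and $\xi$ we have $\omega\le\omega(u)(1+u^2/\bar\xi^2)$. Hence the remainder $q(\xi)-q(u)-q'(u)(\xi-u)$ has $L^2$ norm at most $C\omega(u)u/n$, and
\[
\E(q(\xi)-q(u))^2=\frac{u(1-u)}nq'(u)^2+O\left(\frac{(nu)^{-3/2}}{\log(1/u)}\right).
\]
After integration and multiplication by $n$, the error is at most $C\int_{10}^{n/2}y^{-3/2}(\log(n/y))^{-1}dy=o(1)$.

If $u<10/n$ then $j\le10$. For $v\le n^{-1/2}$ we have $|q(v)-q(1/n)|\le C|\log(nv)|/\sqrt{\log n}$. Both $\E\log^2(n\xi)$ and $n\int_0^{10/n}\log^2(nu)du$ are bounded. The event $\{\xi>n^{-1/2}\}$ has probability $O(e^{-\sqrt n/2})$, and is negligible because $\E q(\xi)^4\le Cn$. So these values of $u$ contribute $O(1/\log n)$. Changing variables, we obtain
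\[
n\,\E W_2^2(\mu_n,\mu_Q)=\int_{q(10/n)}^{q(1-10/n)}\frac{F_Q(1-F_Q)}{f_Q}\,dx+o(1).
\]
The endpoints are $\pm(1+o(1))\sqrt{2\log n}$, and we conclude by \eqref{BvZ} and \eqref{dom}. $\square$

\medskip
In any dimension, consider the form $\cE_Q(u)=\int|\nabla u|^2d\mu_Q$ on the Sobolev space $H^1(\mu_Q)$. For $\mu_Q=\gamma$ its nonzero eigenvalues $\lambda_1^0\le\lambda_2^0\le\cdots$ are the integers $i\ge1$, repeated $\binom{i+d-1}{d-1}$ times. The map $u\mapsto v=u\sqrt{\ell_Q}$ is unitary from $L^2(\mu_Q)$ to $L^2(\gamma)$, and $\cE_Q(u)=\|\nabla v-vb_Q/2\|_2^2$. By the min-max principle $\cE_Q$ has discrete spectrum, and its nonzero eigenvalues $\lambda_j=\lambda_j(Q)$ satisfy $|\lambda_j^{1/2}-(\lambda_j^0)^{1/2}|\le R/2$. By \cite[Theorem 1.2]{BGMZ} the Poincar\'e inequality $\Var_{\mu_Q}(u)\le e^{4R^2}\cE_Q(u)$ holds. Therefore, uniformly in $Q$,
\begin{equation}\label{eig}
\lambda_j\ge\lambda_j^0/C,\qquad|\lambda_j-\lambda_j^0|\le C(\lambda_j^0)^{1/2},\qquad|1/\lambda_j-1/\lambda_j^0|\le C(\lambda_j^0)^{-3/2}.
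\end{equation}

Let $U\subset H^1(\mu_Q)$ be a finite dimensional space of centered functions. It has a basis $(u_i)$ that is orthonormal in $L^2(\mu_Q)$ and orthogonal for $\cE_Q$. We call such a basis \emph{adapted}, and set
\[
\sigma_i=\cE_Q(u_i),\qquad\Lambda(Q,U)=\sum_i1/\sigma_i .
\]
Being a trace, $\Lambda(Q,U)$ equals $\sum_i\Var_{\mu_Q}(v_i)/\cE_Q(v_i)$ for every $\cE_Q$-orthogonal basis $(v_i)$ of $U$. By Jensen's inequality it is at least $\sum_i1/\cE_Q(p_i)$ for every basis $(p_i)$ of $U$ orthonormal in $L^2(\mu_Q)$. We write $\Lambda_k(Q)$ when $U$ consists of the centered elements of $P_k$, and we put $S_k(Q)=\sum_{j\le D_k}1/\lambda_j(Q)$.

\begin{lemma}\label{spec}
As $k\to\infty$, both $S_k(Q)$ and $\Lambda_k(Q)$ are equal to
\[
\log k+\gamma_0+\kappa(Q)+o(1)\quad\text{if }d=1,\qquad\qquad\frac{(1+o(1))\,k^{d-1}}{(d-1)\,(d-1)!}\quad\text{if }d\ge2 .
\]
For $S_k$ this is uniform in $Q\in\cQ_\infty$. For $\Lambda_k$ it holds for each fixed $Q$.
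\end{lemma}

\noindent\textbf{Proof of Lemma \ref{spec}.}
\textbf{Step 1.} Orthonormalize the monomials in $L^2(\mu_Q)$ by increasing degree. This gives $p_0=1,p_1,\dots$ with $\deg p_j=\lambda_j^0$. The polynomial $x\cdot\nabla p_j-\Delta p_j-\lambda_j^0p_j$ has smaller degree than $p_j$, so it is orthogonal to $p_j$. Integrating by parts,
\[
\cE_Q(p_j)=\int p_j\,(x\cdot\nabla p_j-\Delta p_j-b_Q\cdot\nabla p_j)\,d\mu_Q\le\lambda_j^0+R\,\cE_Q(p_j)^{1/2},
\]
whence
\begin{equation}\label{markov}
\cE_Q(p_j)\le\big((\lambda_j^0)^{1/2}+R\big)^2 .
\end{equation}
By min-max, $\sum_{j\le D_k}1/\cE_Q(p_j)\le\Lambda_k(Q)\le S_k(Q)$. When $d\ge2$, \eqref{eig} and \eqref{markov} then show that $\Lambda_k(Q)$ and $S_k(Q)$ are equivalent to $\sum_{i\le k}i^{-1}\binom{i+d-1}{d-1}$, which is the claim. From now on $d=1$, so that $\lambda_j^0=j$.

\smallskip\noindent\textbf{Step 2.} We show that $S_k(Q)-\Lambda_k(Q)\to0$. Let $\sigma_1^{(k)}\le\dots\le\sigma_k^{(k)}$ be the numbers $\sigma_i$ attached to $P_k$. Polynomials are dense in $L^2(\mu_Q)$. Approximating $u'$ and using the Poincar\'e inequality, we see that they are dense in $H^1(\mu_Q)$. By min-max, $\sigma_j^{(k)}$ thus decreases to $\lambda_j$ as $k\to\infty$. For $N\le k$, \eqref{eig} and \eqref{markov} give
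\[
\sum_{j\le N}(\sigma_j^{(k)}-\lambda_j)\le\sum_{j\le N}(\sigma_j^{(N)}-\lambda_j)=\sum_{j\le N}(\cE_Q(p_j)-\lambda_j)\le CN^{3/2}.
\]
Hence $\sum_{N/2<j\le N}(1/\lambda_j-1/\sigma_j^{(k)})\le CN^{-1/2}$. Summing over $N=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots$, the indices $j>J$ contribute at most $CJ^{-1/2}$ to $S_k(Q)-\Lambda_k(Q)$. Each of the first $J$ terms tends to $0$, and $J$ is arbitrary.

\smallskip\noindent\textbf{Step 3.} By \eqref{eig} the series $\sum_j(1/\lambda_j-1/j)$ converges uniformly in $Q$. It remains to prove that its sum is $\kappa(Q)$.

On $L^2(\R,dx)$ let $Av=v'+(x-b_Q)v/2$, with its maximal domain. The map $u\mapsto u\sqrt{f_Q}$ turns $\cE_Q$ into the form of $A^*A$. The kernel of $A^*$ is trivial because $f_Q^{-1/2}\notin L^2(dx)$. Thus
\[
T_Q=AA^*=-\frac{d^2}{dx^2}+\frac{(x-b_Q)^2}4+\frac{1-b_Q'}2
\]
has a basis of eigenvectors with eigenvalues $\lambda_j$, $j\ge1$. Here $0\le b_Q'\le R^2$, since $b_Q'(x)$ is the variance of a law on $[-R,R]$. The potential is continuous and bounded below, so this differential expression has a unique self-adjoint realization. It annihilates $F_Q/\sqrt{f_Q}$ and $(1-F_Q)/\sqrt{f_Q}$, which are square integrable at $-\infty$ and $+\infty$ respectively and have unit Wronskian. So $T_Q^{-1}$ has the continuous kernel
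\[
G_Q(x,y)=\frac{F_Q(x\wedge y)\,(1-F_Q(x\vee y))}{\sqrt{f_Q(x)f_Q(y)}} .
\]

Let $T_0$ correspond to $Q=\delta_0$. Then $T_0-T_Q$ is the multiplication by a function $V_Q$ with $|V_Q(x)|\le C(1+|x|)$, and $V_QT_0^{-1/2}$ is bounded because $T_0\ge x^2/4+1/2$. The operators $T_Q^{-1}$ and $T_0^{-1/2}$ belong to the Schatten classes of orders $3/2$ and $3$. Consequently
\[
\Gamma=T_Q^{-1}-T_0^{-1}=T_Q^{-1}\,(V_QT_0^{-1/2})\,T_0^{-1/2}
\]
is of trace class. Applying Mercer's theorem to both kernels on $[-\rho,\rho]$ and letting $\rho\to\infty$, we get $\Tr\Gamma=\kappa(Q)$. Finally, let $E_k$ and $E_k^0$ be the projections on the first $k$ eigenvectors of $T_Q$ and $T_0$. Ky Fan's maximum principle yields
\[
\Tr(E_k^0\Gamma)\le\sum_{j\le k}\Big(\frac1{\lambda_j}-\frac1j\Big)\le\Tr(E_k\Gamma),
\]
and both bounds tend to $\Tr\Gamma$. $\square$

\medskip
All our lower bounds come from the next lemma, in which every object may depend on $n$.

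\begin{lemma}\label{low}
Let $\tau=(\log n)/\sqrt n$, and let $\delta\to0$ with $\delta\ge1/\log n$. Let $\mu_t$, $t\in[-\tau,\tau]^D$, be laws on $\R^d$ with finite second moments and positive densities $f_t$ of class $C^1$ in $t$. Given $C^2$ functions $u_1,\dots,u_D$ and positive numbers $\sigma_1,\dots,\sigma_D$, write
\[
u_a=\sum_ia_iu_i,\qquad|a|_\sigma^2=\sum_i\sigma_ia_i^2,\qquad\Lambda=\sum_i1/\sigma_i,\qquad\partial_i=\partial/\partial t_i .
\]
Assume that $\Lambda\le n^{o(1)}$ and that, for a fixed $c>0$, all large $n$, and all $t$, $i$ and $a\in\R^D$,
\begin{align*}
&{\rm(H1)}\quad\int\frac{(\partial_if_t)^2}{f_t}\,dx\le1+\delta,
&&{\rm(H2)}\quad\Big|\int u_a\,d\mu_t-a\cdot t\Big|\le\frac{|a|_\sigma}n,\\
&{\rm(H3)}\quad\int|\nabla u_a|^2d\mu_t\le(1+\delta)|a|_\sigma^2,
&&{\rm(H4)}\quad\sup_x\|\nabla^2u_a(x)\|\le n^{1/2-c}|a|_\sigma .
\end{align*}
Then $n\,\cR_n(\{\mu_t\})\ge(1-6\delta)\Lambda-o(1)$.
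\end{lemma}

\noindent\textbf{Proof of Lemma \ref{low}.}
Let $\hat\mu$ be an estimator of finite risk and $W=W_2(\hat\mu,\mu_t)$. Taylor's formula along an optimal coupling, together with (H2), (H3) and (H4), gives
\[
\Big|\int u_a\,d\hat\mu-a\cdot t\Big|\le|a|_\sigma\Big((1+\delta)W+\tfrac12n^{1/2-c}W^2+\tfrac1n\Big).
\]
Let $\hat t_i$ be the point of $[-\tau,\tau]$ nearest to $\int u_i\,d\hat\mu$, and let $Z=(\sum_i(\hat t_i-t_i)^2/\sigma_i)^{1/2}$. Optimizing in $a$ shows that $Z$ is at most the last bracket. Also $Z\le2\tau\sqrt\Lambda$, and $n^{1/2-c}\tau\sqrt\Lambda\le\delta$ for large $n$. Treating separately the cases $W\le2\tau\sqrt\Lambda$ and $W>2\tau\sqrt\Lambda$, we get
\[
Z\le(1+2\delta)W+1/n .
\]
Now draw the $t_i$ independently with density $\tau^{-1}\cos^2(\pi t_i/2\tau)$, whose Fisher information is $\pi^2/\tau^2\le\delta n$. The van Trees inequality \cite{GL} bounds the Bayes quadratic risk from below by the inverse of the sum of the prior information and the mean Fisher information of the sample. Applied to each coordinate, with (H1), it gives $\E(\hat t_i-t_i)^2\ge1/(n(1+2\delta))$. Hence $(n\,\E W^2)^{1/2}\ge(1+2\delta)^{-3/2}\sqrt\Lambda-n^{-1/2}$, and the claim follows. $\square$

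\subsection{Proof of Theorem \ref{T1}}

\noindent\textbf{Step 1.} By Caffarelli's contraction theorem \cite{Caf}, every $\mu\in\cS$ is the image of $\gamma$ by a $1$-Lipschitz map. So the risk of $\mu_n$ over $\cS$ is largest at $\gamma$. Lemma \ref{emp} with $Q=\delta_0$ gives the second assertion, and the upper bound on $\cR_n(\cS)$.

\smallskip\noindent\textbf{Step 2.} Fix $\varepsilon\in(0,1)$, and put $\delta=1/\log n$ and $\rho=\sqrt{2(1-\varepsilon)\log n}$. Divide $[-\rho,\rho]$ into $D=\lceil(\log n)^3\rceil$ cells $[x_i,x_i+w]$ of equal length. Choose a smooth $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le1+\delta$ and $|\chi''|\le C/\delta$. Let $v_i(x)=\chi((x-x_i)/w)$, and let $U$ be spanned by the functions $v_i-\int v_i\,d\gamma$. The derivatives $v_i'$ live on distinct cells, and
\[
\int(v_i')^2d\gamma\le\frac{1+\delta}w\max_{[x_i,x_i+w]}\varphi,\qquad\Var_\gamma(v_i)\ge\Phi(x_i)\,(1-\Phi(x_i+w)).
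\]
On a cell, each of $\varphi$, $\Phi$ and $1-\Phi$ varies by a factor $1+O(\rho w)=1+O(\delta)$. By \eqref{BvZ},
\begin{equation}\label{LamU}
\Lambda(\delta_0,U)\ge(1-O(\delta))\int_{-\rho}^\rho\frac{\Phi(1-\Phi)}\varphi\,dx=\log\log n+\log(2-2\varepsilon)+\gamma_0+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 3.} On the $i$-th cell, a function $u\in U$ has the form $A+Bv_i$. Since $|\chi(y)-y|\le\delta$ on $[0,1]$, we have $A^2+B^2\le C\|u\|_2^2/(w\varphi(\rho))$. Moreover $u$ is constant on each side of $[-\rho,\rho]$. Thus
\begin{equation}\label{sup}
\sup_\R\,(|u|+|u'|+|u''|)\le n^{(1-\varepsilon)/2+o(1)}\|u\|_2,\qquad u\in U .
\end{equation}
Take an adapted basis of $U$ and set $\mu_t=(1+u_t)\gamma$ for $t\in[-\tau,\tau]^D$. By \eqref{sup}, $u_t$, $u_t'$ and $u_t''$ are uniformly $O(n^{-\varepsilon/3})$. So $\mu_t$ is a probability measure and (H1), (H3) hold. Condition (H2) holds with no error. Since $\sigma_i\ge1$, we have $\Lambda\le D$ and $\|u_a\|_2\le|a|_\sigma$, so that \eqref{sup} gives (H4).

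The function $x^2/2-\log(1+u_t)$ has second derivative at least $1-\delta$. Hence the image of $\mu_t$ by $x\mapsto x\sqrt{1-\delta}$ belongs to $\cS$. This map multiplies $W_2^2$ by $1-\delta$, so Lemma \ref{low} gives $n\,\cR_n(\cS)\ge(1-7\delta)\Lambda(\delta_0,U)-o(1)$. Use \eqref{LamU} and let $\varepsilon\to0$. $\square$

\subsection{Proof of Theorems \ref{T2} and \ref{T3}: lower bounds}

Write $m=m_n$, with $m=\infty$ when $d\ge2$, and $k_n=\min(2m,K_n)$. Fix $\varepsilon\in(0,1)$. Fix also $Q_*\in\cQ_\infty$ that dominates a positive multiple of Lebesgue measure on the cube $J=[-R/\sqrt d,R/\sqrt d]^d$. Such measures are weakly dense in $\cQ_\infty$. Write $\mu_*=\mu_{Q_*}$ and $\ell_*=\ell_{Q_*}$.

Let $s$ be the largest odd integer not exceeding $(1-\varepsilon)k_n$, and set
\[
k=\lfloor(1-\varepsilon)s\rfloor,\qquad D=D_k,\qquad\delta=1/k,\qquad\beta_n=\sqrt{k!/s!}+\tau .
\]
Since $s!/k!\ge k^{\varepsilon s}$ and $s\le K_n$, we have $C^s\beta_n=o(\delta)$ for every $C$. Let $(u_i)$ be an adapted basis of the $\mu_*$-centered elements of $P_k$. We build a family in $\cM_m$ that imitates $(1+u_t)\mu_*$.

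\smallskip\noindent\textbf{Step 1.} We have $H_\alpha(\theta+x)=\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}\theta^{\alpha-\alpha'}H_{\alpha'}(x)$, and $u_i(\theta+\cdot)$ is orthogonal in $L^2(\gamma)$ to $H_{\alpha'}$ when $|\alpha'|>k$. The Cauchy--Schwarz inequality and an integration in $\theta$ give
\begin{equation}\label{mom}
\Big|\int u_iH_\alpha\,d\mu_*\Big|\le(1+R)^{|\alpha|}\sqrt{k!}\qquad\text{for every }\alpha .
\end{equation}
Let $\nu_i$ be the signed measure on $J$ with density in $P_s$ such that $M_\alpha(\nu_i)=\int u_iH_\alpha\,d\mu_*$ for $|\alpha|\le s$. Its total mass is $0$. Expand its density in the orthonormal Legendre polynomials of $J$, whose coefficients are at most $C^s$ up to degree $s$. By \eqref{mom} the density is bounded by $C^s\sqrt{k!}$. Since $D\tau C^s\sqrt{k!}\le n^{-\varepsilon/2+o(1)}$, for large $n$ the measures
\[
\bar Q_t=Q_*+\sum_it_i\nu_i,\qquad t\in[-\tau,\tau]^D,
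\]
belong to $\cQ_\infty$ and have infinite support.

If $d\ge2$ put $Q_t=\bar Q_t$. If $d=1$ let $Q_t$ be the Gauss quadrature of $\bar Q_t$ with $(s+1)/2\le m$ nodes. It belongs to $\cQ_m$ and has the same moments as $\bar Q_t$ up to order $s$. Its nodes are the simple zeros of an orthogonal polynomial, so nodes and weights are smooth in $t$. In both cases
\begin{equation}\label{match}
M_\alpha(Q_t)=\int(1+u_t)H_\alpha\,d\mu_*\quad(|\alpha|\le s),\qquad\quad|\partial_iM_\alpha(Q_t)|\le C^{|\alpha|}\sqrt{k!}\quad(|\alpha|>s).
\end{equation}
The inequality follows from the bound on the density of $\nu_i$ when $d\ge2$. When $d=1$ it follows from \eqref{mom} and Lemma \ref{atoms}, applied with $(s+1)/2$ atoms.

\smallskip\noindent\textbf{Step 2.} Put $\mu_t=\mu_{Q_t}$ and $\ell_t=\ell_{Q_t}$. The functions $\partial_i\ell_t$ and $u_i\ell_*$ have the same Hermite coefficients up to degree $s$, and so do $\ell_0$ and $\ell_*$. By \eqref{tail}, \eqref{mom} and \eqref{match}, followed for the second bound by an integration in $t$ and \eqref{norms},
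\[
\|\partial_i\ell_t-u_i\ell_*\|_4\le C^s\beta_n,\qquad\|\ell_t-\ell_*\|_4\le C^s\beta_n .
\]
H\"older's inequality and \eqref{norms} then yield
\[
\Big\|\frac{\partial_i\ell_t}{\sqrt{\ell_t}}-u_i\sqrt{\ell_*}\Big\|_2\le\Big\|\frac{\partial_i\ell_t-u_i\ell_*}{\sqrt{\ell_t}}\Big\|_2+\Big\|\frac{u_i(\ell_*-\ell_t)}{\sqrt{\ell_t}}\Big\|_2\le C^s\beta_n=o(\delta),
\]
which proves (H1). In the same way $\int|\nabla u_a|^2d\mu_t\le(1+o(\delta))|a|_\sigma^2$. As $k\le s$, \eqref{match} gives $\int u_a\,d\mu_t=a\cdot t$.

\smallskip\noindent\textbf{Step 3.} To get (H4) we truncate. Let $\zeta$ be smooth, equal to $1$ for $|x|\le4\sqrt{\log n}$ and to $0$ for $|x|\ge5\sqrt{\log n}$, with $\zeta$ and its first two derivatives bounded by $C$. We apply Lemma \ref{low} to the functions $\zeta u_i$, keeping the same $\sigma_i$.

The Poincar\'e inequality and \eqref{norms} give $\Lambda\le CD$ and $\|u_a\|_2\le C^k|a|_\sigma$. Since $\gamma(|x|>4\sqrt{\log n})=n^{-8+o(1)}$, the truncation changes the integrals in (H2) and (H3) by at most $n^{-4+o(1)}|a|_\sigma$ and $n^{-4+o(1)}|a|_\sigma^2$. So both conditions hold. Next, for $p\in P_k$ and $0<z<1$, the Cauchy--Schwarz inequality and Mehler's formula give
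\[
p(x)^2\le\|p\|_2^2\,z^{-k}\sum_\alpha z^{|\alpha|}\frac{H_\alpha(x)^2}{\alpha!}=\|p\|_2^2\,z^{-k}(1-z^2)^{-d/2}e^{z|x|^2/(1+z)} .
\]
With $z=1/\log\log n$ we obtain $|p|\le n^{o(1)}\|p\|_2$ on the support of $\zeta$. We apply this to $u_a$ and its first two derivatives, using $\|\nabla p\|_2\le\sqrt k\,\|p\|_2$. This proves (H4).

Therefore $n\,\cR_n(\cM_m)\ge(1-6/k)\Lambda_k(Q_*)-o(1)$, with $k\sim(1-\varepsilon)^2k_n$. Apply Lemma \ref{spec} and let $\varepsilon\to0$. When $d=1$, let also $\kappa(Q_*)\to\kappa_R$, which is possible by continuity of $\kappa$. $\square$

\subsection{Proof of Theorems \ref{T2} and \ref{T3}: upper bounds}

Given $\tilde Q\in\cQ_\infty$, write $\tilde\mu=\mu_{\tilde Q}$, $\tilde\ell=\ell_{\tilde Q}$ and $g_Q=\ell_Q/\tilde\ell-1$. For centered $g\in L^2(\tilde\mu)$ put
\[
\|g\|_{-}=\sup\Big\{\int ug\,d\tilde\mu:\ \cE_{\tilde Q}(u)\le1\Big\}.
\]
The quadratic form $\|\cdot\|_-^2$ has eigenvalues $1/\lambda_j(\tilde Q)$. In particular $\|g\|_-\le C\|g\|_{L^2(\tilde\mu)}$.

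\begin{lemma}\label{up}
For $\tilde Q,Q_0,Q_1\in\cQ_\infty$ and $0<\eta\le1/2$,
\[
W_2(\mu_{Q_0},\mu_{Q_1})\le(1+\eta)\|g_{Q_1}-g_{Q_0}\|_-+C\eta^{-3/2}\big(\|\ell_{Q_0}-\tilde\ell\|_8^2+\|\ell_{Q_1}-\tilde\ell\|_8^2\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{up}.}
Write $g_i=g_{Q_i}$, and set
\[
h=(-\eta-\min(g_0,g_1))_+\le\eta^{-3}(g_0^4+g_1^4),\qquad a=\int h\,d\tilde\mu,\qquad\nu_i=\frac{\mu_{Q_i}+h\tilde\mu}{1+a}.
\]
Leaving the common mass $\mu_{Q_i}/(1+a)$ in place, and then using H\"older's inequality,
\[
W_2^2(\mu_{Q_i},\nu_i)\le C\int(1+|x|^2)h\,d\tilde\mu\le C\eta^{-3}\big(\|\ell_{Q_0}-\tilde\ell\|_8^4+\|\ell_{Q_1}-\tilde\ell\|_8^4\big).
\]
Let $v$ satisfy $\int\nabla u\cdot\nabla v\,d\tilde\mu=\int u(g_1-g_0)d\tilde\mu$ for all $u\in H^1(\tilde\mu)$, so that $\cE_{\tilde Q}(v)=\|g_1-g_0\|_-^2$. The segment from $\nu_0$ to $\nu_1$ solves the continuity equation with momentum $\nabla v\,\tilde\mu/(1+a)$, and it stays above $(1-\eta)\tilde\mu/(1+a)$. By the Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS}, $W_2^2(\nu_0,\nu_1)$ is at most the kinetic energy of this path, hence at most $(1-\eta)^{-1}\|g_1-g_0\|_-^2$. The triangle inequality ends the proof. $\square$

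\medskip
Keep $m$ and $k_n$ as above. Fix $\varepsilon\in(0,1)$, and now let $k=\lceil(1+\varepsilon)k_n\rceil$. The sample has law $\mu_Q$ with $Q\in\cQ_m$, and all bounds below are uniform in $Q$. The minimizations are those of continuous functions on compact sets, so minimizers can be chosen measurably.

\smallskip\noindent\textbf{Step 1.} There is a sequence $\eta_n$ such that $C^k\eta_n\to0$ for every $C$ and, for all $Q,Q'\in\cQ_m$,
\begin{equation}\label{bias}
\|(I-\Pi_k)(\ell_Q-\ell_{Q'})\|_8\le\eta_n\big(\|\Pi_k(\ell_Q-\ell_{Q'})\|_2+n^{-1/2}\big).
\end{equation}
Indeed, if $2m\ge K_n$, then by \eqref{tail} the left side is at most $C^k/\sqrt{k!}=n^{-(1+\varepsilon)/2+o(1)}$. If $2m<K_n$, then $d=1$ and
\[
|M_i(Q)-M_i(Q')|\le\sqrt{(2m)!}\ \|\Pi_k(\ell_Q-\ell_{Q'})\|_2,\qquad i<2m .
\]
By Lemma \ref{atoms} and \eqref{tail} we may then take $\eta_n=C^k\sqrt{(2m)!/k!}\le C^k(2m)^{-\varepsilon m}$.

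\smallskip\noindent\textbf{Step 2.} We use the first $n_1=\lceil n/k\rceil$ observations for a pilot estimate. Let
\[
\bar\ell=\sum_{|\alpha|\le k}\Big(\frac1{n_1}\sum_{j\le n_1}H_\alpha(X_j)\Big)\frac{H_\alpha}{\alpha!},
\]
and let $\tilde Q$ minimize $\|\Pi_k\ell_{Q'}-\bar\ell\|_2$ over $Q'\in\cQ_m$. Then $\|\Pi_k(\ell_Q-\tilde\ell)\|_2\le2\|\bar\ell-\Pi_k\ell_Q\|_2$. We have $\E\bar\ell=\Pi_k\ell_Q$. The fourth moment bound for $i.i.d.$ sums and \eqref{norms} give $\E\|\bar\ell-\Pi_k\ell_Q\|_2^4\le C^k/n^2$. With \eqref{norms} and \eqref{bias} we deduce
\begin{equation}\label{pilot}
\E\|\ell_Q-\tilde\ell\|_8^4\le n^{-2+o(1)},\qquad\E\|(I-\Pi_k)(\ell_Q-\tilde\ell)\|_8^2=o(1/n).
\end{equation}

\smallskip\noindent\textbf{Step 3.} We correct the pilot with the other $n_2=n-n_1$ observations. The space
\[
\mathcal T=\Big\{p/\tilde\ell:\ p\in P_k,\ \int p\,d\gamma=0\Big\}
\]
consists of centered functions of $L^2(\tilde\mu)$ and has dimension $D_k$. Choose a basis $(e_i)$ of $\mathcal T$ that is orthonormal in $L^2(\tilde\mu)$ and orthogonal for $\|\cdot\|_-$. By \eqref{norms}, $\|e_i\|_8\le C^k$. By Ky Fan's maximum principle,
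\[
\sum_i\|e_i\|_-^2\le S_k(\tilde Q)\le\bar S_k:=\sup_{Q'\in\cQ_\infty}S_k(Q').
\]
Define
\[
\hat g=\sum_i\Big(\frac1{n_2}\sum_{j>n_1}e_i(X_j)\Big)e_i .
\]
Given the pilot sample, the mean of $\hat g$ is the orthogonal projection $g^\circ$ of $g_Q$ on $\mathcal T$ in $L^2(\tilde\mu)$. Since $\Pi_k(\ell_Q-\tilde\ell)/\tilde\ell$ belongs to $\mathcal T$,
\[
\|g^\circ-g_Q\|_-\le C\|g^\circ-g_Q\|_{L^2(\tilde\mu)}\le C\|(I-\Pi_k)(\ell_Q-\tilde\ell)\|_8 .
\]
Moreover $\Var_{\mu_Q}(e_i)\le1+\int e_i^2(\ell_Q-\tilde\ell)d\gamma\le1+C^k\|\ell_Q-\tilde\ell\|_8$. The conditional mean of $\|\hat g-g_Q\|_-^2$ is
\[
\|g^\circ-g_Q\|_-^2+\frac1{n_2}\sum_i\|e_i\|_-^2\Var_{\mu_Q}(e_i).
\]
Using \eqref{pilot}, and for the second bound also $\int e_i^4d\mu_Q\le C^k$, we obtain
\begin{equation}\label{onestep}
n\,\E\|\hat g-g_Q\|_-^2\le(1+O(1/k))\bar S_k+o(1),\qquad\E\|\hat g-g_Q\|_-^4\le n^{-2+o(1)} .
\end{equation}

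\smallskip\noindent\textbf{Step 4.} The measure $(1+\hat g)\tilde\mu$ need not be positive, so we project it. The set $\{g_{Q'}:Q'\in\cQ_\infty\}$ is convex and compact in $L^2(\tilde\mu)$. Let $\hat Q\in\cQ_\infty$ minimize $\|g_{Q'}-\hat g\|_-$. Our estimator is $\mu_{\hat Q}$. Projection on a convex set is a contraction, hence
\[
Z:=\|g_{\hat Q}-g_Q\|_-\le\|\hat g-g_Q\|_- .
\]
Let $s=\lceil K_n\rceil$ and $p=\Pi_s(\ell_{\hat Q}-\ell_Q)$. Then
\[
\|p\|_2^2=\int p\,(g_{\hat Q}-g_Q)\,d\tilde\mu\le Z\,\cE_{\tilde Q}(p)^{1/2}\le C^sZ\|p\|_2 .
\]
By \eqref{norms} and \eqref{tail}, $\|\ell_{\hat Q}-\ell_Q\|_8\le n^{o(1)}(Z+n^{-1/2})$. So \eqref{pilot} and \eqref{onestep} give $\E\|\ell_{\hat Q}-\tilde\ell\|_8^4\le n^{-2+o(1)}$. Lemma \ref{up} with $\eta=1/k$ now yields
\[
\big(\E W_2^2(\mu_{\hat Q},\mu_Q)\big)^{1/2}\le(1+1/k)(\E Z^2)^{1/2}+n^{-1+o(1)} .
\]
In view of \eqref{onestep},
\[
n\,\cR_n(\cM_m)\le(1+O(1/k))\bar S_k+o(1),\qquad k\sim(1+\varepsilon)k_n .
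\]
By Lemma \ref{spec} the right side is $\log k+\gamma_0+\kappa_R+o(1)$ if $d=1$, and is equivalent to $k^{d-1}/((d-1)(d-1)!)$ if $d\ge2$. Letting $\varepsilon\to0$ completes the proof of both theorems. $\square$

\end{document}
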